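# Split Duals without Constraint Qualification and Nonreflexivity of the Multiplier Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a continuous coercive convex function over a nonempty intersection of $m\ge2$ closed convex sets in a separable Hilbert space of dimension at least two. A split dual is a linear maximization problem to which each set contributes a weakly closed constraint depending on that set alone. We prove that a separable Banach space carries a split dual that is Borel in the sets and always attains the primal value if and only if the space is not reflexive. In Euclidean space, we determine which isometry-invariant Borel classes of sets containing the half-flats admit such a dual in a separable reflexive space; for these classes, finitely many variables suffice. Without the Borel requirement, and for sets in dimension at least three, the existence of such a dual with finitely many variables is independent of ZFC.

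**Key Words.** Fenchel duality, dual attainment, facial reduction, reflexivity, Baire category.

## 1. Introduction

Throughout, $X$ is a separable real Hilbert space, $m\ge2$, and $f:X\to\mathbb R$ is a continuous convex function with $0\in\operatorname{int}(\operatorname{dom}f^*)$, that is, a coercive one. We write $\mathcal F$ for the class of nonempty closed convex subsets of $X$. The support function of $K\in\mathcal F$ is $\iota_K^*$, and its normal cone at $x$ is $N_K(x)$. Bauschke's solution of the Deutsch–Li–Swetits conjecture contains the following result.

**Theorem 1.1.** See Ref. 1, Theorem 2.1 and its proof. Let $C_1,\dots,C_m\in\mathcal F$ have nonempty intersection $C$, and put

$$\text{(OP1)}\quad \alpha:=\inf_{x\in C}f(x),$$

$$\text{(OP2)}\quad \beta:=\sup_{y\in X}\,[-f^*(-y)-\iota_C^*(y)],$$

$$\text{(OP3)}\quad \gamma:=\sup_{y_1,\dots,y_m\in X}\Big[-f^*\Big(-\sum_i y_i\Big)-\sum_i\iota_{C_i}^*(y_i)\Big].$$

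Then $\alpha=\beta=\gamma$, and both (OP1) and (OP2) are solvable. If $\bar x$ solves (OP1), then solvability of (OP3) is equivalent to $0\in\partial f(\bar x)+\sum_iN_{C_i}(\bar x)$.

Each dual has a defect. Problem (OP2) is always solvable, but it involves the intersection. Problem (OP3) treats the sets one at a time, but its solvability for all objectives requires the strong conical hull intersection property (Ref. 2). We ask whether any dual problem is free of both defects.

Equip $\mathcal F$ with the $\sigma$-algebra generated by the functions $K\mapsto d(x,K)$. It is a standard Borel space, and $(K,y)\mapsto\iota_K^*(y)$ is Borel, by Ref. 3, Theorems 12.6 and 12.13.

**Definition 1.1.** A *split dual* on a class $\mathcal C\subseteq\mathcal F$ consists of a separable Banach space $W$ (the *multiplier space*), a functional $\ell\in W^*$, and maps $H_1,\dots,H_m$ from $\mathcal C$ to the weakly closed subsets of $W$. All of these may depend on $f$. The dual problem is

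$$\text{(OP4)}\quad \delta:=\sup\{\ell(w):w\in H_1(C_1)\cap\dots\cap H_m(C_m)\}.$$

The split dual is

- *exact* if $\delta=\alpha$ and $\delta$ is attained whenever $C_1,\dots,C_m\in\mathcal C$ have a common point;
- *convex* if every $H_i(K)$ is convex;
- *Borel* if every set $\{(K,w):w\in H_i(K)\}$ is Borel in $\mathcal C\times W$.

A *weak-star split dual* is defined in the same way, except that $W$ is the dual of a separable Banach space, and continuity, closedness, and Borel sets refer to the weak-star topology.

Every split dual with a reflexive multiplier space is a weak-star split dual. The definition allows infinitely many auxiliary variables and discontinuous dependence on the sets. A closed concave objective is accommodated by passing to its hypograph. For example, (OP3) is the convex Borel split dual on $V:=X^m\times\mathbb R^{m+1}$ given, for $v=(y_1,\dots,y_m,t_0,\dots,t_m)$, by

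$$\ell^0(v):=-\sum_{i=0}^m t_i,\qquad H_i^0(K):=\Big\{v:\ f^*\Big(-\sum_jy_j\Big)\le t_0,\ \ \iota_K^*(y_i)\le t_i\Big\}.\tag{1}$$

Several exact duals are known. Facial reduction (Ref. 4) and its bilateral form (Ref. 5) use a face or a flat determined jointly by the constraints. The duals of Ramana (Ref. 6) and Hu (Ref. 7) have closed constraints, but they concern semidefinite and second-order cones. Extended duals under niceness assumptions appear in Refs. 8–9. Closest to our question is the dual of Liu and Pataki (Ref. 10, Theorem 2). It applies to every closed convex cone in Euclidean space and splits over products, but it is posed over a cone that is closed only in trivial cases (Ref. 10, Lemma 1).

We show that, for general convex sets, no Borel construction in a separable reflexive space can be exact, split, and closed at once. Every separable nonreflexive space admits such a construction.

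## 2. New Results

We use two facts from descriptive set theory.

(F1) Projections of Borel subsets of a product of Polish spaces have the Baire property. Given countably many sets with the Baire property in a Polish space, there is a dense $G_\delta$ on which the restrictions of their characteristic functions are continuous (Ref. 3, Theorems 21.6 and 8.38).

(F2) Let $A$ be a Borel subset of the product of a standard Borel space and a Polish space, with $\sigma$-compact sections in the second factor. Then its projection to the first factor is Borel, and $A$ is a countable union of Borel sets with compact sections (Arsenin–Kunugui and Saint Raymond; Ref. 3, Theorems 18.18 and 35.46).

**Theorem 2.1.** Let $\dim X\ge2$, and let $W$ be a separable Banach space. The following are equivalent:

(i) $W$ is not reflexive.

(ii) There is an exact convex Borel split dual on $\mathcal F$ with multiplier space $W$.

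(iii) There is an exact Borel split dual on $\mathcal F$ with multiplier space $W$.

Moreover, there is no exact Borel weak-star split dual on $\mathcal F$. If $\dim X=\infty$ and $f=\frac12\|\cdot-d\|^2$ with $d\ne0$, there is none even on the class of closed linear subspaces.

**Proof.** The implication (ii)$\Rightarrow$(iii) is trivial. Parts 1–4 prove the last two assertions, and hence (iii)$\Rightarrow$(i). In these parts we may assume $m=2$: take $C_2=\dots=C_m$ and replace $H_2$ by $H_2\cap\dots\cap H_m$. Part 5 proves (i)$\Rightarrow$(ii).

**Part 1. A Consequence of Compactness.** Fix an exact weak-star split dual. The closed balls $B_k\subseteq W$ of radius $k=1,2,\dots$ are weak-star compact and metrizable. Choose a countable base for each, and let $\mathcal U$ be the union of these bases. For $H\subseteq W$, let $\chi(H)\in\{0,1\}^{\mathcal U}$ record which members of $\mathcal U$ meet $H$.

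Let a metric space $Z$ parametrize intersecting pairs $C_1(z),C_2(z)\in\mathcal C$, with primal values $\alpha(z)$. Suppose that $\tau:Z\to\mathbb R$ and both maps $z\mapsto\chi(H_i(C_i(z)))$ are continuous. We claim that

$$\{z\in Z:\alpha(z)\ge\tau(z)\}\ \text{ is an }F_\sigma\text{ in }Z.\tag{2}$$

By exactness, this set is $\bigcup_kZ_k$, where $z\in Z_k$ means that (OP4) has a feasible point $w\in B_k$ with $\ell(w)\ge\tau(z)$. Let $z_l\in Z_k$ converge to $z$, with corresponding points $w_l$. After passing to a subsequence, $w_l\to w$ in $B_k$, and $\ell(w)\ge\tau(z)$.

Every basic neighborhood of $w$ in $B_k$ meets $H_i(C_i(z_l))$ for large $l$. By the continuity assumption, it meets $H_i(C_i(z))$. The latter set is weak-star closed, so it contains $w$. Thus $Z_k$ is closed, proving (2).

**Part 2. A Category Obstruction.** The next argument is modeled on the classical category proof that the Vitali equivalence relation is not smooth; compare Ref. 11. Suppose that we have:

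(a) nonempty Polish spaces $G,\Sigma,M_1,M_2$ and continuous maps $\pi_i:G\times\Sigma\to M_i$ such that every $\pi_i(\cdot,s)$ is open;

(b) Borel maps $K_i:M_i\to\mathcal C$ such that $K_1(\pi_1(g,s))$ and $K_2(\pi_2(g,s))$ always intersect, with primal value $\alpha(g,s)$;

(c) a continuous $\tau:G\times\Sigma\to\mathbb R$, a dense $G_\delta$ set $T\subseteq\Sigma$, and a dense set $Q\subseteq\Sigma$, such that $\alpha=\tau$ on $G\times T$ and $\alpha<\tau$ on $G\times Q$.

We claim that $\mathcal C$ then has no exact Borel weak-star split dual.

Suppose that it has one. For each $U\in\mathcal U$, the set $\{a\in M_i:H_i(K_i(a))\cap U\ne\varnothing\}$ is the projection of a Borel subset of some $M_i\times B_k$. By (F1), the map $a\mapsto\chi(H_i(K_i(a)))$ has a continuous restriction to a dense $G_\delta$ set $M_i'$. Put

$$Z:=\pi_1^{-1}(M_1')\cap\pi_2^{-1}(M_2').$$

By (a), the section $\{g:(g,s)\in Z\}$ is a dense $G_\delta$ in $G$ for *every* $s$. Hence $Z$ is a dense $G_\delta$ in $G\times\Sigma$, and $Z\cap(G\times Q)$ is dense in $Z$.

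The $F_\sigma$ set in (2) misses $Z\cap(G\times Q)$, so it is meager in $Z$. Yet it contains the dense $G_\delta$ set $Z\cap(G\times T)$. This contradicts Baire's theorem.

**Part 3. A Necessary Condition on a Single Set.** Let $X=\mathbb R^n$, and topologize its linear subspaces by identifying them with their orthogonal projectors. Let $M$ be the locally compact space of triples $(x,S,u)$, where $x\in X$, $S$ is a subspace, and $u\in S$ is a unit vector. Each triple defines a *half-flat*

$$L(x,S,u):=\{x+v:v\in S,\ \langle u,v\rangle\ge0\}.$$

For $K\in\mathcal F$, put

$$T(K):=\{(x,S,u)\in M:K\cap L(x,S,u)=\{x\}\}.$$

Thus $(x,S,u)\in T(K)$ says that $u$ exposes the point $x$ of the section $K\cap(x+S)$. We say that $K$ has *property* (E) if $T(K)$ is an $F_\sigma$, or equivalently, is $\sigma$-compact.

Suppose that $K$ lacks property (E), and that $\mathcal C$ contains all half-flats and all isometric copies of $K$. We construct the objects (a)–(c).

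Let $M_K:=\{(x,S,u)\in M:x\in K\}$. The set $M_K\setminus T(K)$ is the projection of the $\sigma$-compact set of all $(x,S,u,v)\in M_K\times X$ with $v\ne0$ and $x+v\in K\cap L(x,S,u)$. Therefore $T(K)$ is a $G_\delta$.

Let $O$ be the union of all open sets $O'\subseteq M_K$ for which $T(K)\cap O'$ is an $F_\sigma$. By the Lindelöf property, $T(K)\cap O$ is an $F_\sigma$, so $\Sigma_0:=M_K\setminus O$ is nonempty. If $O'$ is open and $O'\cap\Sigma_0$ is contained in $T(K)$ or disjoint from it, then $T(K)\cap O'$ is an $F_\sigma$, and so $O'\subseteq O$. Consequently, both $T(K)$ and its complement are dense in $\Sigma_0$.

Since $f$ is not constant, $f(x_0+hv_0)<f(x_0)$ for some $x_0$, some unit vector $v_0$, and some $h>0$. By continuity and convexity, there is $\rho>0$ such that

$$f(x+\varepsilon v)<f(x)\quad\text{if }\ \|x-x_0\|<2\rho,\ \ \|v-v_0\|<2\rho,\ \ 0<\varepsilon\le h.\tag{3}$$

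For each $s=(x,S,u)\in\Sigma_0\setminus T(K)$, choose a unit vector $v_s$ such that $x+\varepsilon v_s\in K\cap L(s)$ for small $\varepsilon>0$. Cover the unit sphere by finitely many open balls of radius $\rho$ centered on it. For one of the centers, say $v_1$, the set $\{s:\|v_s-v_1\|<\rho\}$ is dense in a nonempty open subset $\Sigma$ of $\Sigma_0$. Shrink $\Sigma$ so that all its base points $x$ lie within $\rho$ of a point $x_1$. Put

$$T:=T(K)\cap\Sigma,\qquad Q:=\{s\in\Sigma\setminus T:\|v_s-v_1\|<\rho\}.$$

Let $M_1:=M$, and let $M_2$ be the isometry group of $X$. An isometry $g$ with linear part $R_g$ acts on $M$ by $g(x,S,u):=(gx,R_gS,R_gu)$. Define

$$G:=\{g\in M_2:\|gx_1-x_0\|<\rho,\ \|R_gv_1-v_0\|<\rho\},$$

$$\pi_1(g,s):=gs,\quad \pi_2(g,s):=g,\quad K_1:=L,\quad K_2(g):=gK,\quad \tau(g,s):=f(gx).$$

The set $G$ is nonempty and open. The Lie group $M_2$ acts transitively on each of the open sets $\{\dim S=j\}\subseteq M$, so its orbit maps are open. This gives (a).

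Distances to $L(a)$ and to $gK$ depend continuously on $a$ and $g$, and $gx\in L(gs)\cap gK$. This gives (b).

For $s\in T$, the intersection is $\{gx\}$. For $s\in Q$, it contains $gx+\varepsilon R_gv_s$ for small $\varepsilon>0$, and (3) applies. This gives (c).

**Part 4. Two Counterexamples.** Let $X_0$ be a two-dimensional subspace of $X$. An exact Borel dual on $\mathcal F$ restricts to one for the sets in $X_0$, with the coercive objective $f|_{X_0}$. By Part 3, it suffices to find a planar set without property (E).

Take a dense sequence $(u_j)$ in the unit circle of $X_0$, and put

$$K:=\sum_{j\ge1}2^{-j}[-u_j,u_j].$$

A unit vector $u$ exposes a single point of this compact convex set exactly when $\langle u,u_j\rangle\ne0$ for all $j$. These vectors form the complement of a countable dense subset of the circle, which is not $\sigma$-compact by Baire's theorem. They also form a continuous image of $T(K)\cap\{S=X_0\}$. Hence $K$ lacks property (E).

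Now let $\dim X=\infty$ and $f=\frac12\|\cdot-d\|^2$, with $d\ne0$. Choose an orthonormal basis $\{e_j,e_j':j\ge1\}$ such that $d=\sum_jc_je_j$ with every $c_j>0$. Write $e_j(a):=(\cos a)e_j+(\sin a)e_j'$. Let $G=\Sigma=(0,1/2)$, let $Q=\{q_1,q_2,\dots\}$ consist of the rationals in $\Sigma$, and let $T:=\Sigma\setminus Q$. With $M_1=M_2=\mathbb R$, put

$$K_1(a):=\overline{\operatorname{span}}\{e_j(a):j\ge1\},\qquad K_2(b):=\overline{\operatorname{span}}\{e_j(b+q_j):j\ge1\},$$

$$\pi_1(g,s):=g+s,\qquad\pi_2(g,s):=g,\qquad\tau:=f(0).$$

The corresponding projectors are strongly continuous in $a$ and $b$, so $K_1$ and $K_2$ are Borel. If $s\in T$, the two subspaces meet only at $0$. If $s=q_j$, both contain $e_j(g+s)$, which is not orthogonal to $d$, so $\alpha<f(0)$. Part 2 applies.

**Part 5. The Construction in a Nonreflexive Space.** We store a maximizing sequence of (OP3) in a single vector, in the spirit of sequential multiplier rules (Ref. 12).

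Let $W$ be nonreflexive. By a theorem of James (Ref. 13), there are bounded sequences $(e_j)$ in $W$ and $(\phi_k)$ in $W^*$ such that $\phi_k(e_j)=1$ for $k\le j$ and $\phi_k(e_j)=0$ for $k>j$. Put

$$W_0:=\overline{\operatorname{span}}\{e_j\},\qquad \ell:=\phi_1,\qquad w_j:=\phi_j(w)-\phi_{j+1}(w).$$

Since $\phi_k\to0$ pointwise on $W_0$,

$$\ell(w)=\lim_{k\to\infty}(w_1+\dots+w_k),\qquad w\in W_0.\tag{4}$$

Every absolutely summable sequence $(c_j)$ occurs as $(w_j)$, namely for $w=\sum_jc_je_j$.

Recall (1). Let $\Omega_k$ be the closed ball of radius $k+|f^*(0)|$ in $V$, with the weak topology, and let $\Omega:=\prod_{k\ge1}\Omega_k$. This is a compact convex set. Rescaled coordinates give continuous affine functions $a_j:\Omega\to[-2^{-j},2^{-j}]$, $j\ge1$, that separate its points.

Let $H_i(K)$ consist of those $w\in W_0$ for which some $\omega=(v^k)\in\Omega$ satisfies

$$w_{2k-1}=a_k(\omega),\qquad w_1+\dots+w_{2k}=\ell^0(v^k),\qquad v^k\in H_i^0(K),\qquad\text{for all }k.\tag{5}$$

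The map $(a_k):\Omega\to\mathbb R^{\mathbb N}$ is an affine homeomorphism onto a compact set. Hence the first condition in (5) defines a closed convex subset of $W_0$, on which $\omega$ is a continuous affine function of $w$, independent of $i$ and $K$. It follows that $H_i(K)$ is closed and convex. The graph of $H_i$ is Borel, since that of $H_i^0$ is Borel and the weak and norm Borel sets of $V$ coincide.

If $w$ is feasible for (OP4), then every $v^k$ belongs to $\bigcap_iH_i^0(C_i)$. By (4), $\ell(w)=\lim_k\ell^0(v^k)\le\gamma$.

Conversely, $\Omega_k\cap\bigcap_iH_i^0(C_i)$ is weakly compact. It contains the point with $t_0=f^*(0)$ and all other components zero. Let $v^k$ maximize $\ell^0$ on it. Then $\gamma_k:=\ell^0(v^k)$ increases to $\gamma$. With $\omega:=(v^k)$ and $\gamma_0:=0$, the numbers

$$w_{2k-1}:=a_k(\omega),\qquad w_{2k}:=\gamma_k-\gamma_{k-1}-a_k(\omega)$$

are absolutely summable. They define a feasible $w$ with $\ell(w)=\gamma$. Since $\gamma=\alpha$ by Theorem 1.1, the dual is exact. □

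In Euclidean space, the obstruction found in Part 3 is the only one for the following classes of sets.

**Theorem 2.2.** Let $X=\mathbb R^n$. Let $\mathcal C\subseteq\mathcal F$ be a Borel class that is invariant under isometries and contains all half-flats. The following are equivalent:

(i) There is an exact Borel weak-star split dual on $\mathcal C$.

(ii) There is an exact convex Borel split dual on $\mathcal C$ with a finite-dimensional multiplier space.

(iii) Every $K\in\mathcal C$ has property (E).

**Proof.** Clearly (ii) implies (i), and Part 3 of the preceding proof shows that (i) implies (iii). Assume (iii). Write $\preceq$ for the lexicographic order, and put $r:=mn+1$. For $K\in\mathcal C$, define

$$\Gamma(K):=\{(x,Y)\in K\times\mathbb R^{r\times n}:Y(z-x)\preceq0\text{ for all }z\in K\}.$$

**Part 1. Lexicographic Multipliers.** This part is standard facial reduction (Refs. 4, 5, and 10). Let $\bar x\in C$ and $\bar y\in N_C(\bar x)$. We construct matrices $Y_i$ such that

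$$(\bar x,Y_i)\in\Gamma(C_i)\ \text{ for all }i,\qquad \sum_iY_i\ \text{ has rows }0,\dots,0,\bar y.\tag{6}$$

Start with $S_i:=X$, and write $D_i:=C_i\cap(\bar x+S_i)$. If the relative interiors of the $D_i$ have no common point, separate $D_1\times\dots\times D_m$ properly from the diagonal of $X^m$ (Ref. 14, Theorem 11.3). This gives $u_i\in N_{D_i}(\bar x)$ with $\sum_iu_i=0$, where some $u_i$ is not orthogonal to $S_i$.

Make $u_i$ the next row of $Y_i$, and replace $S_i$ by $S_i\cap u_i^\perp$. For $z\in C$, the nonpositive numbers $\langle u_i,z-\bar x\rangle$ add up to zero. Thus $\bigcap_iD_i=C$ still holds, while $\sum_i\dim S_i$ has decreased.

After at most $mn$ steps, the relative interiors intersect. Then $\bar y=\sum_iy_i$ with $y_i\in N_{D_i}(\bar x)$ (Ref. 14, Corollary 23.8.1). Insert zero rows as needed, and make $y_i$ the last row of $Y_i$. This gives (6).

**Part 2. The Set $\Gamma(K)$ Is $\sigma$-Compact.** First consider

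$$R(K):=\{(x,S,y):x\in K,\ y\in N_{K\cap(x+S)}(x)\}.$$

It contains the closed set on which $x\in K$ and $P_Sy=0$, where $P_S$ is the projector onto $S$. Suppose that $x\in K$ and $P_Sy\ne0$, and put $u:=P_Sy/\|P_Sy\|$. We claim that $(x,S,y)\in R(K)$ if and only if there are a point $z$, an orthogonal decomposition $S=E\oplus S'$, and an integer $k\ge1$ such that

$$z-x\in S\cap u^\perp,\qquad \{z+e:e\in E,\ \|e\|\le1/k\}\subseteq K,\qquad(z,S',u)\in T(K).\tag{7}$$

For necessity, let $F:=K\cap(x+(S\cap u^\perp))$. Take $z$ in its relative interior, and let $E$ be the direction space of its affine hull. Then $u\in S'$. Any $p\in K\cap L(z,S',u)$ lies in $F$, so $p-z\in E\cap S'=\{0\}$.

For sufficiency, suppose that $p\in K\cap(x+S)$ and $\langle u,p-x\rangle>0$. Write $p-z=e+v$ with $e\in E$ and $v\in S'$, so that $\langle u,v\rangle>0$. For small $\varepsilon>0$,

$$z+\varepsilon v=\varepsilon p+(1-\varepsilon)\Big(z-\frac{\varepsilon}{1-\varepsilon}e\Big)\in K,$$

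which contradicts the last condition in (7).

By property (E), the tuples $(x,S,y,z,E,S',k)$ satisfying (7) form a $\sigma$-compact set. Projecting shows that $R(K)$ is $\sigma$-compact.

Let $y^j$ be the $j$th row of $Y$, and let $S^j(Y)$ be the orthogonal complement of the preceding rows. Then $(x,Y)\in\Gamma(K)$ exactly when $(x,S^j(Y),y^j)\in R(K)$ for every $j$. The matrix space is a finite union of locally closed sets on which all the $S^j$ have constant dimension, and hence are continuous. Therefore $\Gamma(K)$ is $\sigma$-compact.

**Part 3. Closing the Constraints.** The set of $(K,x,Y,z)$ with $z\in K$ and $Y(z-x)\succ0$ is Borel and has $\sigma$-compact $z$-sections. By (F2), the graph of $\Gamma$ is Borel.

By Part 2 and (F2), $\Gamma(K)=\bigcup_k\Gamma_k(K)$, where each $\Gamma_k$ has a Borel graph and compact values. Taking finite unions and truncating, we may assume that $\|x\|,\|Y\|\le k$ on $\Gamma_k(K)$. Define

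$$D(K):=\operatorname{conv}\Big(\{0\}\cup\bigcup_k\{k^{-3}(Y,Yx):(x,Y)\in\Gamma_k(K)\}\Big).$$

This is the familiar device for representing convex $F_\sigma$ sets as projections of closed ones; compare Ref. 15. The set in parentheses is compact, so $D(K)$ is compact. Its support function is Borel in $K$ by (F2). Lexicographic inequalities are preserved by nonnegative combinations, so

$$\lambda\ge0,\ \ (Y,b)\in\lambda D(K)\quad\Longrightarrow\quad Yz\preceq b\ \text{ for all }z\in K.\tag{8}$$

Take $w=(Y_1,b_1,\dots,Y_m,b_m,\lambda,t)$ and $\ell(w):=t$. Let $(y,c)$ be the last row of $\sum_j(Y_j,b_j)$. Define $H_i(K)$ by requiring that all other rows of this sum vanish and that

$$t\le-f^*(-y)-c,\qquad\lambda\ge0,\qquad(Y_i,b_i)\in\lambda D(K).$$

The last condition says that $\langle p,(Y_i,b_i)\rangle\le\lambda\,\iota^*_{D(K)}(p)$ for every rational $p$. Thus we have a convex Borel split dual.

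If $w$ is feasible and $z\in C$, adding the inequalities (8) gives $\langle y,z\rangle\le c$. Hence $t\le-f^*(-y)-\langle y,z\rangle\le f(z)$, and so $\delta\le\alpha$.

Finally, let $\bar x$ solve (OP1). Since $f$ is continuous, there is $\bar y\in N_C(\bar x)$ with $-\bar y\in\partial f(\bar x)$. Take $Y_i$ as in (6), put $b_i:=Y_i\bar x$, and choose $\lambda$ large. The resulting point is feasible with

$$t=-f^*(-\bar y)-\langle\bar y,\bar x\rangle=f(\bar x)=\alpha.\qquad\square$$

**Remark 2.1.** Property (E) can often be checked directly.

(a) If $K$ is semialgebraic, then so is $T(K)$, which is therefore $\sigma$-compact.

(b) If $K$ has interior points and no segment in its boundary, then $T(K)$ consists of the triples in $M_K$ whose half-flat misses $\operatorname{int}K$. This set is closed.

(c) A compact convex set $K\subseteq\mathbb R^2$ with interior points has property (E) if and only if the countable set $\Theta$ of outer unit normals to its edges is a $G_\delta$. Necessity follows as in Part 4 of the proof of Theorem 2.1.

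Conversely, suppose that $\Theta$ is a $G_\delta$. The half-planes in $T(K)$ are given by $u\in N_K(x)\setminus\Theta$, so they form an $F_\sigma$. The rays in $T(K)$ are those based in $K$ that miss $\operatorname{int}K$, a closed condition, and do not start along an edge. The rays that start along an edge form a $G_\delta$: they are those perpendicular to a member of $\Theta\cap N_K(x)$, with countably many removed.

It remains to examine the Borel requirement. Shelah (Ref. 16) proved that the following statement is consistent with ZFC, provided that ZFC is consistent:

(S) Every function $\mathbb R\to\mathbb R$ has a continuous restriction to some nonmeager set.

**Theorem 2.3.** Let $\dim X\ge3$.

(i) The continuum hypothesis implies that there is an exact convex split dual on $\mathcal F$ with a finite-dimensional multiplier space.

(ii) Statement (S) implies that there is no exact weak-star split dual on $\mathcal F$, Borel or otherwise.

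Consequently, if ZFC is consistent, it does not decide whether $\mathcal F$ has an exact convex split dual with finitely many variables.

**Proof.** The two hypotheses are treated in turn.

**Part 1. Under the Continuum Hypothesis.** We adapt Sierpiński's decomposition of the plane (Ref. 17). Since $\mathcal F$ has the cardinality of the continuum, it has a well-ordering in which every member has countably many predecessors. Choose an injection $p:\mathcal F\to\mathbb R$, and put $\hat p(K):=(1,p(K),p(K)^2)$.

Given $K$, consider the countably many tuples $(K_1,\dots,K_m)$ that have a common point and no member later than $K$. List the associated vectors

$$\big(\hat p(K_1),\dots,\hat p(K_m),\alpha(K_1,\dots,K_m)\big)\in\mathbb R^{3m+1}$$

as $q_1,q_2,\dots$. The convex hull $D(K)$ of $0$ and the points $q_l/(l\|q_l\|)$ is compact.

Use variables $w=(w^1,\dots,w^m,\lambda)$, where $w^i=(u_1^i,\dots,u_m^i,t^i)\in(\mathbb R^3)^m\times\mathbb R$. Let $\mu^i$ be the first coordinate of $u_1^i$, and put $\ell(w):=\sum_it^i$. Define the closed convex set $H_j(K)$ by

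$$\lambda\ge0,\qquad w^j\in\lambda D(K),\qquad\sum_i\mu^i=1,\qquad u_j^i=\mu^i\hat p(K)\ \text{ for all }i.$$

Suppose that $w$ is feasible. Each $w^i$ is a finite nonnegative combination $\sum_lc_lq_l$ of vectors associated with tuples $(K_1^l,\dots,K_m^l)$, and $\sum_lc_l=\mu^i$. The equations $u_j^i=\mu^i\hat p(C_j)$ give

$$\sum_lc_l\big(p(K_j^l)-p(C_j)\big)^2=0\qquad\text{for every }j.$$

Only the tuple $(C_1,\dots,C_m)$ can therefore have positive weight. Hence $t^i=\mu^i\alpha$, and $\ell(w)=\alpha$.

A feasible point exists. Choose $i$ so that $C_i$ is the latest of the sets, let $w^i$ be the vector associated with $(C_1,\dots,C_m)$, set the other $w^j$ equal to zero, and take $\lambda$ large.

**Part 2. Under Statement (S).** Suppose that an exact weak-star split dual exists. As before, we may assume $m=2$. Choose $x_0,v_0,\rho$ as in (3), whose derivation holds in any dimension, and extend $v_0$ to an orthonormal triple $v_0,e,e'$. For $a\in\mathbb R$, put

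$$v(a):=v_0+\rho\,\frac{e+ae'}{\sqrt{1+a^2}},\qquad C_1(a):=[x_0,x_0+v(a)].$$

The space $\{0,1\}^{\mathcal U}$ embeds in $\mathbb R$. By (S), the map $a\mapsto\chi(H_1(C_1(a)))$ has a continuous restriction to a nonmeager set $A$. Let $Q=\{a_1,a_2,\dots\}$ be a dense subset of $A$, and define the compact convex set

$$C_2:=x_0+\operatorname{conv}\big(\{0\}\cup\{v(a_j)/j:j\ge1\}\big).$$

The vectors $v(a)$ are distinct points of a circle in the hyperplane $\langle v_0,\cdot\rangle=1$. Thus $v(a)$ is a nonnegative combination of the $v(a_j)$ only if $a\in Q$. It follows that $C_1(a)\cap C_2=\{x_0\}$ for $a\notin Q$. For $a\in Q$, (3) gives $\alpha(a)<f(x_0)$.

The proof of (2) did not use the Borel property. Applying it with $Z=A$ and $\tau=f(x_0)$ shows that $A\setminus Q$ is a countable union of relatively closed subsets of $A$. Each of them misses the dense set $Q$, so it is nowhere dense in $A$, and hence in $\mathbb R$. Therefore $A$ is meager, a contradiction. □

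**Remark 2.2.** The duals constructed here establish existence; no claim is made about the cost of solving them. We do not know whether Theorem 2.3(ii) holds when $\dim X=2$.

## References

1. BAUSCHKE, H. H., *Proof of a Conjecture by Deutsch, Li, and Swetits on Duality of Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 102, pp. 697–703, 1999.
2. DEUTSCH, F., LI, W., and SWETITS, J., *Fenchel Duality and the Strong Conical Hull Intersection Property*, Journal of Optimization Theory and Applications, Vol. 102, pp. 681–695, 1999.
3. KECHRIS, A. S., *Classical Descriptive Set Theory*, Springer Verlag, New York, 1995.
4. BORWEIN, J. M., and WOLKOWICZ, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, pp. 495–530, 1981.
5. SCOTT, M. S., *Bilateral Facial Reduction: Qualification-Free Subdifferential Calculus and Exact Duality*, arXiv:2510.12244, 2025.
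6. RAMANA, M. V., *An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications*, Mathematical Programming, Vol. 77, pp. 129–162, 1997.
7. HU, H., *An Exact Dual for Second-Order Cone Programming Using Only Lorentz-Cone Constraints*, arXiv:2609.06757, 2026.
8. PATAKI, G., *Strong Duality in Conic Linear Programming: Facial Reduction and Extended Duals*, arXiv:1301.7717, 2013.
9. LIN, Y., LIU, T., and LOURENÇO, B. F., *Facial Reduction for Nice (and Non-Nice) Convex Programs*, Preprint, 2025.
10. LIU, M., and PATAKI, G., *Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming*, Mathematical Programming, Vol. 167, pp. 435–480, 2018.
11. HARRINGTON, L. A., KECHRIS, A. S., and LOUVEAU, A., *A Glimm–Effros Dichotomy for Borel Equivalence Relations*, Journal of the American Mathematical Society, Vol. 3, pp. 903–928, 1990.
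12. THIBAULT, L., *Sequential Convex Subdifferential Calculus and Sequential Lagrange Multipliers*, SIAM Journal on Control and Optimization, Vol. 35, pp. 1434–1444, 1997.
13. JAMES, R. C., *Weak Compactness and Reflexivity*, Israel Journal of Mathematics, Vol. 2, pp. 101–119, 1964.
14. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
15. KLEE, V., *Some Characterizations of Convex Polyhedra*, Acta Mathematica, Vol. 102, pp. 79–107, 1959.
16. SHELAH, S., *Possibly Every Real Function Is Continuous on a Non-Meagre Set*, Publications de l'Institut Mathématique (Beograd), Vol. 57(71), pp. 47–60, 1995.
17. SIERPIŃSKI, W., *Hypothèse du Continu*, Monografje Matematyczne, Vol. 4, Warsaw, 1934.
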